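\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathbf{A}_0}

\begin{document}

\begin{center}
{\large\bf Cross-weighted GEE estimation and the sharp effect of cluster size on variable selection for high-dimensional single-index models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine, up to logarithmic factors, how cluster size affects the number of observations needed for computationally feasible variable selection in a single-index model. Suppose that $s$ of $p$ covariates are relevant, that each cluster has $m\ge4$ observations, and that the covariates vary normally around their cluster means. For any nonconstant link of polynomial growth, a total of order $s\log p+\min(s^2\log p,p)/m$ observations allows exact selection and the oracle property in polynomial time, at the signal strength required in a linear model. The link, the covariance of the covariates, the law of the cluster means and the error correlation are all unknown. Hence clusters of size $\min(s,p/s)$ remove the gap between statistical and computational sample sizes that is known for independent data. In the exchangeable Gaussian model we obtain a dichotomy. For every even link, statistical query and low-degree lower bounds match our sample size at every $m$. For every other link, and all but countably many values of the covariate correlation, order $s\log p$ observations suffice already with clusters of bounded size. We also show that estimating equations linear in the responses obtain none of these gains, whatever working correlation is used.
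\end{abstract}

\noindent{\bf Keywords and phrases:} Cluster size; Generalized estimating equation; Oracle property; Single-index model; Statistical-computational gap; Variable selection.

\noindent{\bf Short title:} Cluster size and variable selection

\section{Introduction}

Longitudinal studies now often record far more covariates than they have subjects. Dependence among the records of one subject is usually regarded as a second difficulty, on top of the dimension. We show that it can resolve the first one. Let $Y_{ij}$ be the response and $X_{ij}\in\mathbb R^p$ the covariate vector at the $j$th visit of subject $i$, and consider the single-index model
\begin{equation}
Y_{ij}=g(X_{ij}^T\beta_0)+\varepsilon_{ij},\qquad X_{ij}=U_i+V_{ij},\qquad i\le n,\ j\le m. \label{model}
\end{equation}
The link $g$ is unknown, $\|\beta_0\|=1$, and the set $\A=\{j:\beta_{0j}\ne0\}$ has $p_0\le s$ elements. The cluster means $U_i$ have an unspecified law. The deviations $V_{ij}$ are independent $N(0,\Gamma)$ vectors with $\Gamma$ unknown. The errors may be correlated with each other and with $U_i$. We write $N=nm$ and allow $m$, $s$ and $p$ to diverge, with $p$ possibly much larger than $N$.

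Single-index models for clustered data have been fitted by quadratic inference functions \citep{Bai,Ma} and by generalized estimating equations (GEE) in the sense of \cite{LZ}; see \cite{CLLW}. Our starting point is \cite{LWL}, who combined a bias-corrected GEE with the smooth-threshold method of \cite{Ueki} and studied the oracle property \citep{FanLi}. \cite{LLL} treated variable selection in the partially linear case. The procedure of \cite{LWL} is designed for fixed $p$, and it selects variables by thresholding an initial estimator that is assumed to be $\sqrt n$-consistent. Correlation within clusters is then used to reduce the asymptotic variance.

When $p$ is large, finding the initial estimator is the main obstacle. For independent Gaussian covariates, the Lasso succeeds with order $s\log p$ observations if the response is correlated with the index \citep{PV}. For links such as $g(t)=t^2$, the known polynomial-time methods need about $s^2$ observations \citep{NWL}, and there is strong evidence that this cannot be improved \citep{FLWY,BB,AV}. In general, the link has a generative exponent $k_*$, which can be any positive integer. The required sample size is about $p^{\max(1,k_*/2)}$ without sparsity \citep{Damian} and about $s^{k_*}$ when $s=o(\sqrt p)$ \citep{Chen}. To our knowledge, the corresponding sample size for clusters of size $m$ has not been determined.

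We find that, apart from logarithmic factors, it is
\begin{equation}
N\asymp
\begin{cases}
s+\min(s^2,p)/m, & g\text{ even},\\
s, & g\text{ not even}.
\end{cases}\label{law}
\end{equation}
The first line is an upper bound for every nonconstant link in the general model (\ref{model}). In the exchangeable Gaussian model it is also a lower bound for every even link, in the statistical query and low-degree senses used in the works above. The second line holds in that model once $m$ exceeds a constant depending on $g$, for all but countably many values of the covariate correlation. One procedure attains both lines. Thus the whole hierarchy of exponents is replaced by a question of symmetry, and the remaining gap shrinks in proportion to $m$ until it vanishes at $m\approx\min(s,p/s)$. No choice of working correlation in an ordinary GEE has this effect.

The method builds on several known ideas. Least squares recovers an index up to scale under a Gaussian design \citep{Brillinger,LiDuan}. Products of estimates from two parts of a small sample are used to learn a subspace shared by many linear regressions \citep{Kong,Duchi}. \cite{BPP} solve sparse principal component problems through sparse regressions. \cite{CMM} show that a random shift of the covariates produces a linear signal for any link, and \cite{BMOS} show that dependent inputs can make Boolean functions easier to learn. Our selection step is the multi-stage relaxation of \cite{Zhang}. The new results are the law (\ref{law}), its attainment with unknown $\Gamma$, and the lower bounds for clusters.

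Section 2 introduces cross-weighted estimating equations and the resulting initial estimator. Section 3 treats selection and the oracle property. Section 4 gives the lower bounds and some examples. Regularity conditions and all proofs are in the Appendix.

\section{Cross-weighted GEE estimation}

Assume $n\ge3$, $m\ge4$ and $p\ge2$. The sign of $\beta_0$ is not identified, so we measure error by $d(b,\beta_0)=\min_\pm\|b\pm\beta_0\|$. Put
$$
\sigma^2=\beta_0^T\Gamma\beta_0,\qquad \theta=\beta_0/\sigma,\qquad \gamma=\Gamma\theta .
$$
Within subject $i$, the population linear regression of $Y_{ij}$ on $X_{ij}$ has coefficient $a_i\theta$, where
\begin{equation}
a_i=E_W\{g(U_i^T\beta_0+\sigma W)W\},\qquad W\sim N(0,1). \label{slope}
\end{equation}
These slopes may average to zero over subjects, and then a pooled linear fit fails. But they cannot all vanish. Below, $K$ is the constant in condition C2 of the Appendix.

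\begin{proposition}
Let $g$ be measurable, of polynomial growth and not almost everywhere constant. Suppose that each $U_i^T\beta_0$ has a density of at least $1/K$ on some subinterval of $[-K,K]$ of length $1/K$, and that $\sigma^2\in[1/K,K]$. Then $Ea_i^2\ge\kappa$ for some $\kappa>0$ depending only on $g$ and $K$.
\end{proposition}

We therefore use half of each cluster to predict $a_i$, and multiply the responses in the other half by the prediction. Let $k=\lfloor m/4\rfloor$, and for $l=1,\ldots,2k$ define
$$
D_{il}=\frac{X_{i,2l-1}-X_{i,2l}}{\sqrt2},\qquad
\Delta_{il}=\frac{Y_{i,2l-1}-Y_{i,2l}}{\sqrt2}.
$$
Differencing removes $U_i$ and any subject intercept. Let $\bar\Delta_{il}$ be $\Delta_{il}$ truncated to $[-\tau,\tau]$. The two halves give the scores
$$
Z_i=\frac1k\sum_{l=1}^{k}\bar\Delta_{il}D_{il},\qquad
Z_i'=\frac1k\sum_{l=k+1}^{2k}\bar\Delta_{il}D_{il}.
$$

Take three disjoint groups $I_1,I_2,I_3$ of $n_1=\lfloor n/3\rfloor$ subjects, and put $N_1=n_1k$, so that $N/35\le N_1\le N$. Weights $\omega=(\omega_i)$ on a group $I$ are always rescaled to have mean square one, with $\omega\equiv1$ if they all vanish. The cross-weighted estimating function is
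\begin{equation}
\Psi_\omega(b)=\frac1{N_1}\sum_{i\in I}\sum_{l=k+1}^{2k}D_{il}\,(\omega_i\bar\Delta_{il}-D_{il}^Tb). \label{ee}
\end{equation}
If the weights do not use the second halves, its conditional mean vanishes at a multiple of $\beta_0$. Neither poor weights nor truncation bias the direction. For $B\subset\{1,\ldots,p\}$, let $\hat\theta(\omega,B)$ be any solution of
\begin{equation}
\Psi_{\omega,j}(b)=0\quad(j\in B),\qquad \Psi_{\omega,j}(b)\in\lambda\,\partial|b_j|\quad(j\notin B), \label{pee}
\end{equation}
where $\partial$ denotes the subdifferential. This is a Lasso that leaves $B$ unpenalized. We write $\hat\theta(\omega)$ when $B$ is empty. For $v\in\mathbb R^p$, let $\omega^v$ be the weights proportional to $v^TZ_i$, and let $e_1,\ldots,e_p$ be the coordinate vectors. The direction of a vector $x$ is $x/\|x\|$, or $e_1$ if $x=0$.

\begin{itemize}
\item Step 1. On $I_1$, let $v_1$ be the direction of the longest of $\hat\theta(\omega^{e_1}),\ldots,\hat\theta(\omega^{e_p})$.
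\item Step 2. Let $\mathbb Z$ and $\mathbb Z'$ have rows $Z_i^T$ and $Z_i'^T$, $i\in I_1$. If $n_1\ge p$, let $v_2$ be a leading left singular vector of $\mathbb Z^T\mathbb Z'$. Otherwise let $v_2$ be the direction of $\mathbb Z^Tx$, where $x$ is a leading left singular vector of $\mathbb Z\mathbb Z'^T$.
\item Step 3. On $I_2$, compute $\hat\theta(\omega)$ for $\omega^{v_1}$, for $\omega^{v_2}$, and for the weights proportional to $\prod_{j=1}^{r}Y_{ij}$, $r=0,\ldots,\min(2k,p)$. Let $\tilde\beta$ be the direction of the longest of these vectors.
\end{itemize}
This takes at most $2p+3$ Lasso fits and one singular value decomposition. It needs no bandwidth, no starting value and no knowledge of $s$.

\begin{theorem}
Under conditions C1--C4 of the Appendix, there are constants $C_1$ and $C$, not depending on $n,m,s$ or $p$, such that if
\begin{equation}
N\ge C_1\Big\{s\log p+\frac{\min(s^2\log p,\;p)}{m}\Big\}, \label{size}
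\end{equation}
then $d(\tilde\beta,\beta_0)\le C(s\log p/N)^{1/2}$ with probability at least $1-C(n^{-1}+p^{-1})$.
\end{theorem}

\begin{remark}
The factor $1/m$ arises as follows. The noise in $v^TZ_i$ has order $m^{-1/2}$ for a unit vector $v$. Hence $\omega^v$ has correlation of order $\min(1,\sqrt m\,|v^T\gamma|)$ with the slopes, and a direction that is almost orthogonal to $\gamma$ can still give good weights. When $m\ge\min\{s,p/(s\log p)\}$, and in particular when $m\ge\sqrt p$ and $p\ge3$, condition (\ref{size}) reduces to the requirement $N\gtrsim s\log p$ of the linear model.
\end{remark}

The product weights in Step 3 are not needed for Theorem 1. They remove the second term of (\ref{size}) when the link is not symmetric. By the \emph{exchangeable Gaussian model} we mean (\ref{model}) with
\begin{equation}
U_i\sim N(0,\rho I_p),\qquad \Gamma=(1-\rho)I_p,\qquad (\varepsilon_{i1},\ldots,\varepsilon_{im})^T\sim N(0,\Sigma). \label{gauss}
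\end{equation}
Here $0<\rho<1$, the means, deviations and errors are independent, and $\Sigma$ has eigenvalues at least $1/K$ and diagonal entries at most $K$. The link is as in Proposition 1. Conditions C1--C3 then hold after enlarging $K$. We call $g$ even if $g(t)=g(-t)$ almost everywhere.

\begin{theorem}
In model (\ref{gauss}), suppose that $g$ is not even. There are an integer $m_0$ and a set $\mathcal E\subset(0,1)$ with no limit point in $[0,1)$, both depending only on $g$, with the following property. If $\rho\notin\mathcal E$, $m\ge m_0$ and C4 holds, then the conclusion of Theorem 1 holds whenever $N\ge C_1s\log p$.
\end{theorem}

\begin{remark}
Theorem 2 applies however large the generative exponent is. We do not know whether $\mathcal E$ can be taken to be empty.
\end{remark}

\section{Exact selection and the oracle property}

Thresholding $\tilde\beta$ on the basis of Theorem 1 would require nonzero coefficients of order $(s\log p/N)^{1/2}$. Iteration removes the factor $\sqrt s$. On $I_3$, take $\omega=\omega^{\tilde\beta}$, start from $B_0=\emptyset$, and set
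$$
B_{r+1}=\{j:|\hat\theta_j(\omega,B_r)|>\nu\}.
$$
Let $\hat{\mathbf A}=B_r$ for $r=\lceil\log_2p\rceil$. Put $\hat\theta=\hat\theta(\omega,\hat{\mathbf A})$, and let $\hat\beta$ be its direction.

The oracle estimator $\theta^o$ is supported on $\A$ and solves $\Psi_{\omega,j}(\theta^o)=0$ for $j\in\A$. It is the least squares fit of $\omega_i\bar\Delta_{il}$ on the relevant coordinates of $D_{il}$. Let $\mathbb D_0$ be the $N_1\times p_0$ design matrix of this fit, and let $\hat\varsigma^2$ be its residual sum of squares divided by $N_1-p_0$.

\begin{theorem}
Suppose that the assumptions of Theorem 1 or of Theorem 2 hold, and that
$$\min_{j\in\A}|\beta_{0j}|\ge C_1(\log p/N)^{1/2},$$
with $C_1$ sufficiently large. Then:

(i) $\hat{\mathbf A}=\A$ and $\hat\theta=\theta^o$ with probability at least $1-C(n^{-1}+p^{-1})$;

(ii) $d(\hat\beta,\beta_0)=O_p\{(p_0/N)^{1/2}\}$ as $n,p\to\infty$;

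(iii) for every nonzero $x\in\mathbb R^{p_0}$ orthogonal to $\beta_{0,\A}$, conditionally on $\hat\varsigma>0$,
$$
\frac{x^T\theta^o_{\A}}{\hat\varsigma\,\{x^T(\mathbb D_0^T\mathbb D_0)^{-1}x\}^{1/2}}
$$
has exactly the $t$ distribution with $N_1-p_0$ degrees of freedom.
\end{theorem}

By (i) and (iii), the same statistic computed after selection is asymptotically standard normal. Inverting it gives confidence sets for ratios of index coefficients without estimating the link or the error correlation. No irrepresentable condition on $\Gamma$ is needed. We do not claim that $\hat\beta$ is semiparametrically efficient. However, any low-dimensional GEE refitted on $\hat{\mathbf A}$ agrees with its oracle version with probability tending to one.

\section{Lower bounds and examples}

\subsection{Lower bounds}

We work in model (\ref{gauss}) with $m\ge1$ and $s<p$, and we let the procedure know $g$, $\rho$, $\Sigma$ and $s$. Let $\pi$ be the uniform law on vectors with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. Let $P_0$ be the law under which covariates and responses have the same marginal laws as in the model but are independent. Expand $g=\sum_lg_lh_l$ in orthonormal Hermite polynomials, and let $\ell$ be the least $l\ge1$ with $g_l\ne0$.

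A \emph{statistical query procedure} \citep{Feldman} adaptively chooses functions $\phi$ of one whole cluster, with values in $[0,1]$. For each one it is told $E\phi$ with an error of at most
$$
\max\big[n^{-1},\{E\phi(1-E\phi)/n\}^{1/2}\big],
$$
which represents the sampling error from $n$ clusters.

A \emph{GEE query procedure} instead chooses functions $\phi=\sum_jq_jY_{ij}+q_0$, where $q_0,\ldots,q_m$ are square integrable functions of all the covariates of the cluster. It is told $E\phi$ with an error of at most $\{\mathrm{Var}(\phi)/n\}^{1/2}$. At given trial values of the index, the link and the bias correction, each component of the GEE of \cite{LWL} has this form. This is true for every working covariance, including one that depends on the covariates.

A procedure returns a set and a unit vector $b$. We say that it \emph{succeeds} if the set is $\A$ or if $|b^T\beta_0|\ge1/2$. Put
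$$
Q=\min(s,\sqrt p),\qquad T=Q/\sqrt{mN},\qquad T'=Q/N^{1/\ell}.
$$

\begin{theorem}
Let $\beta_0\sim\pi$. There are constants $c,C>0$, depending only on $g$ and $K$, such that the following hold.

(i) If $g$ is even and $T\ge C\log p$, then for every statistical query procedure with $q$ queries there are admissible answers under which it succeeds with probability at most $qe^{-cT}+5/p$.

(ii) Suppose that $g$ is even. Let $\psi\in L^2(P_0)$ be a polynomial of degree at most $T/2$ in the covariates of all $n$ clusters, whose coefficients are arbitrary functions of the responses. Then
$$|E\psi-E_0\psi|\le4T^{-1}\{\mathrm{Var}_0(\psi)\}^{1/2}.$$
This remains true for unequal cluster sizes $m_i$, with $mN$ replaced by $\sum_im_i^2$.

(iii) For any $g$, if $T'\ge C\log p$, then for every GEE query procedure with $q$ queries there are admissible answers under which it succeeds with probability at most $qe^{-cT'}+5/p$.

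(iv) Every estimator of $\A$ is correct with probability at most $CN/\{s\log(p/s)\}$. If $g$ is Lipschitz and $s\ge2$, selection that is consistent uniformly over all $s$-sparse unit vectors whose nonzero entries are at least $\delta\le1/2$ in absolute value also requires $N\delta^2\ge c\log p$.
\end{theorem}

For an even link, (i) shows that polynomially many queries require $N\gtrsim\min(s^2,p)/(m\log^2p)$. Part (ii) gives the same threshold for detecting any dependence by polynomials of logarithmic degree \citep{KWB}. Together with (iv) and Theorems 1--3, this is the precise meaning of (\ref{law}) for $s\le p/2$. Part (iv) also shows that the signal condition in Theorem 3 has the optimal order. As usual in this area, (i)--(iii) concern the stated classes of procedures and are not proved for all polynomial-time algorithms.

\begin{remark}
Suppose that the cluster sizes are $m_1\ge\cdots\ge m_n\ge4$. Our procedure can be applied to the $r$ largest clusters with $m=m_r$. For any $r_0$,
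$$\sum_{i\ge r_0}m_i^2\le(1+\log n)\max_{r\ge r_0}rm_r^2 .$$
If the left side exceeds a large multiple of $s^2\log^2p\,\log n$, then (\ref{size}) holds for some $r\ge r_0$. Vectors drawn from $\pi$ are then selected correctly with probability at least $1-C(r_0^{-1}+p^{-1})$. In view of Theorem 4(ii), when $s\le\sqrt p$ and the sum is not dominated by a few clusters, the number of pairs within clusters decides whether selection is feasible.
\end{remark}

\subsection{Examples}

Table 1 compares the sample sizes for four links when $s=o(\sqrt p)$. The column for independent data follows from \cite{Damian} and \cite{Chen}. The GEE column is the lower bound of Theorem 4(iii), which does not depend on $m$. For instance, with $g(t)=t^2e^{-t^2}$ and $m=s$, ordinary GEE needs about $s^4$ observations, while cross-weighted GEE needs about $s$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
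Link & Independent data & GEE & Cross-weighted GEE\\ \hline
$t^2$ & $s^2$ & $s^2$ & $s+s^2/m$\\
$t^2e^{-t^2}$ & $s^4$ & $s^4$ & $s+s^2/m$\\
$t^3-3t$ & $s$ & $s^3$ & $s$\\
odd exponent $k_*\ge3$ & $s^{k_*}$ & $s^{\ell}$, $\ell\ge k_*$ & $s$\\ \hline
\end{tabular}
\caption{Total sample size, up to logarithmic factors. The last two rows assume $m\ge m_0$ and $\rho\notin\mathcal E$.}
\end{table}

\begin{center}
\Large\sc Appendix
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The upper bounds use the following conditions. They allow each subject to have its own link $g_i$, which then replaces $g$ in (\ref{model}) and (\ref{slope}).
\begin{itemize}
\item C1. The clusters are independent. For each $i$ there is an unobserved random element $\xi_i$ that determines $U_i$ and $g_i$. Given $\xi_i$, the pairs $(X_{ij},Y_{ij})$, $j\le m$, are independent, $X_{ij}\sim N(U_i,\Gamma)$, and the law of $Y_{ij}$ given $X_{ij}$ depends on $X_{ij}$ only through $X_{ij}^T\beta_0$. Moreover, $E(\varepsilon_{ij}|X_{ij},\xi_i)=E(\varepsilon_{ij}|\xi_i)$.
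\item C2. For some $K\ge1$, the eigenvalues of $\Gamma$ lie in $[1/K,K]$ and $E\Delta_{il}^4\le K$.
\item C3. For some $\kappa>0$, $Ea_i^2\ge\kappa$ for all $i$.
\item C4. The level $\tau$ is a constant, sufficiently large in terms of $K$ and $\kappa$ (and of $g$ and $\rho$ in Theorem 2). Also $\lambda=C_\lambda(\log p/N)^{1/2}$, with $C_\lambda$ a constant sufficiently large in terms of $K$ and $\tau$, and $\nu=128K\lambda$.
\end{itemize}

{\bf Remark.} Taking $\xi_i=(U_i,\varepsilon_{i1},\ldots,\varepsilon_{im})$ shows that C1 permits any joint law of the cluster mean and the errors, provided they are independent of the $V_{ij}$. It also covers binary and count responses with random effects. Proposition 1 verifies C3 for a common link. Normality of the $V_{ij}$ is a real restriction, which the fixed-dimensional theory of \cite{LWL} does not impose.

\medskip
In the upper bounds, $c$ and $C$ denote positive constants depending only on $K,\kappa,\tau,C_\lambda$ (and on $g,\rho$ for Theorem 2). The constant $C_1$ is chosen last. Matrix norms are operator norms. We use standard sub-Gaussian tail, net and singular value bounds, as in \citet[Chapters 2--4]{Vershynin}.

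\medskip
\textit{Proof of Proposition 1.} Let $F(u)=Eg(u+\sigma W)$, so that $a_i=\sigma F'(U_i^T\beta_0)$. The function $F$ is real analytic. Gaussian convolution is injective on tempered distributions, so $F$ is not constant. Hence $\int_J(F')^2>0$ for every interval $J$. This integral is continuous in $\sigma$ and in the position of $J$, both of which range over compact sets. $\square$

\medskip
We next record some consequences of C1--C4. Put $w_{il}=D_{il}^T\theta\sim N(0,1)$ and $D_{il}^\perp=D_{il}-\gamma w_{il}$. By C1, the $D_{il}^\perp$ are independent $N(0,\Gamma-\gamma\gamma^T)$ vectors, independent of all the $\xi_i$, $w_{il}$ and responses. Also $E(\Delta_{il}w_{il}|\xi_i)=a_i$. Consequently
$$
E(Z_i|\xi_i)=b_i\gamma,\qquad E(Z_i'|\xi_i)=b_i'\gamma,
$$
where $b_i$ and $b_i'$ are the averages of $E(\bar\Delta_{il}w_{il}|\xi_i)$ over the two halves. They are bounded by $\tau$. The Cauchy--Schwarz inequality and $E(\Delta_{il}-\bar\Delta_{il})^2\le K/\tau^2$ give
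\begin{equation}
E(b_i-a_i)^2\le K/\tau^2,\qquad E(b_i'-a_i)^2\le K/\tau^2. \label{trunc}
\end{equation}
Since $Ea_i^2\le\sqrt K$, we have $Eb_ib_i'\ge\kappa/2$ for large $\tau$. Let $\mathbf b$ and $\mathbf b'$ collect these numbers over a group. By Hoeffding's inequality, with probability at least $1-e^{-cn}$,
\begin{equation}
\mathbf b^T\mathbf b'\ge\kappa n_1/4,\qquad\text{and hence}\qquad c\sqrt{n_1}\le\|\mathbf b\|,\|\mathbf b'\|\le\tau\sqrt{n_1}. \label{bb}
\end{equation}

Write the score matrices of the group as $\mathbb Z=\mathbf b\gamma^T+M$ and $\mathbb Z'=\mathbf b'\gamma^T+M'$. Given the $\xi_i$, the matrices $M$ and $M'$ are independent and centered. Since $|\bar\Delta_{il}|\le\tau$, the variable $x^TMy$ has conditional sub-Gaussian norm at most $C\|x\|\|y\|/\sqrt k$ for fixed $x$ and $y$. A union bound over nets then gives, for fixed matrices $L_1$ with $r_1$ rows and $L_2$ with $r_2$ columns,
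\begin{equation}
\|L_1ML_2\|\le C\|L_1\|\|L_2\|\{(r_1+r_2)/k\}^{1/2} \label{net}
\end{equation}
with conditional probability at least $1-2e^{-(r_1+r_2)}$. The same holds for $M'$, also conditionally on $M$.

Finally, $\beta_0^T\gamma=\sigma\ge K^{-1/2}$ and $\|\gamma\|\le K^{1/2}$. Therefore
\begin{equation}
\|\gamma\|_\infty\ge(Ks)^{-1/2},\qquad |v^T\gamma|\ge\tfrac12K^{-1/2}\ \text{ if }\ d(v,\beta_0)\le1/(2K). \label{gam}
\end{equation}

For a given group, let $\mathcal F$ be generated by all the $\xi_i$, the data of the other groups, and the first $2k$ visits of each subject in this group. For $\mathcal F$-measurable weights put $\mu_\omega=\omega^T\mathbf b'/n_1$, so that $|\mu_\omega|\le\tau$. Define $\theta^o$ from these weights as in Section 3.

\begin{lemma}
Let $N\ge C_1s\log p$, and let $\omega$ be $\mathcal F$-measurable. With conditional probability at least $1-Cp^{-2}$, we have $\|\theta^o-\mu_\omega\theta\|_\infty\le\lambda$ and
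\begin{equation}
\|\hat\theta(\omega,B)-\theta^o\|\le64K\lambda\,|B\triangle\A|^{1/2}\quad\text{for all $B$ with }|B\triangle\A|\le s. \label{contract}
\end{equation}
In particular, $\|\hat\theta(\omega)-\mu_\omega\theta\|\le65K\lambda\sqrt s$.
\end{lemma}

\textit{Proof.} Condition on $\mathcal F$, and put $\epsilon=(\log p/N)^{1/2}$. Each probabilistic bound below fails with probability at most $Cp^{-3}$, and its constant does not depend on $C_\lambda$. Stack $D_{il}^T$, $w_{il}$ and $\omega_i\bar\Delta_{il}$ over the second halves into $\mathbb D$, $w$ and $y$. Then $\|y\|^2\le\tau^2N_1$.

Choose a $p\times(p_0-1)$ matrix $H$ whose columns are supported on $\A$, with $H^T\Gamma H=I$ and $H^T\gamma=0$. Then $\|H\|\le\sqrt K$, and $G=\mathbb DH$ is a standard Gaussian matrix independent of $(w,y)$. Let $P$ be the projection onto $w^\perp$. The normal equations give
\begin{equation}
\theta^o=\alpha\theta+H\zeta,\qquad \zeta=(G^TPG)^{-1}G^TPy,\qquad \alpha=\frac{w^Ty-w^TG\zeta}{\|w\|^2}. \label{ols}
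\end{equation}
The smallest eigenvalue of $G^TPG$ is at least $N_1/4$ except with probability $2e^{-cN}$, and then $\|\zeta\|\le2\tau$.

Given $(w,y)$, the law of $PG$ is invariant under rotations of $w^\perp$. Rotating $PG$ and $Py$ together changes neither $\zeta$, nor $G^TPG$, nor the residual sum of squares. To compute the joint law of these three quantities we may therefore take
\begin{equation}
Py\ \text{ uniform on the sphere of radius $\|Py\|$ in $w^\perp$, independent of } G. \label{rot}
\end{equation}
Concentration on the sphere now gives $|e_j^TH\zeta|\le C\epsilon$ for each $j$.

Next, $w^Ty/N_1-\mu_\omega=\omega^TM'\theta/n_1$ and $\|w\|^2/N_1-1$ are both at most $C\epsilon$ in absolute value. Given $(w,y,PG)$, the variable $w^TG\zeta$ is $N(0,\|w\|^2\|\zeta\|^2)$. Thus $|\alpha-\mu_\omega|\le C\epsilon$, and the first assertion follows from C4.

For $j\notin\A$, column $j$ of $\mathbb D$ is a linear combination of the columns in $\A$ plus a Gaussian noise vector. This vector is independent of those columns and of $y$, and its entries are independent with variance at most $K$. The least squares residual is orthogonal to the columns in $\A$ and has norm at most $\|y\|$. Hence $|\Psi_{\omega,j}(\theta^o)|\le C\epsilon\le\lambda/2$.

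Put $x=\hat\theta(\omega,B)-\theta^o$. Then $\|\mathbb Dx\|^2/N_1=x^T\{\Psi_\omega(\theta^o)-\Psi_\omega(\theta^o+x)\}$, and (\ref{pee}) yields
\begin{equation}
\frac{\|\mathbb Dx\|^2}{N_1}+\frac\lambda2\sum_{j\notin\A\cup B}|x_j|\le\lambda\sum_{j\in B\triangle\A}|x_j|\le\lambda|B\triangle\A|^{1/2}\|x\|. \label{basic}
\end{equation}
As $|\A\cup B|\le2s$, this implies $\|x\|_1\le4\sqrt s\|x\|$. The rows of $\mathbb D$ are independent $N(0,\Gamma)$. Theorem 1 of \cite{RWY} states that, with probability at least $1-Ce^{-cN_1}$, every $x\in\mathbb R^p$ satisfies
$$
\frac{\|\mathbb Dx\|}{\sqrt{N_1}}\ge\frac14\|\Gamma^{1/2}x\|-9\Big(\max_j\Gamma_{jj}\,\frac{\log p}{N_1}\Big)^{1/2}\|x\|_1 .
$$
For our $x$ and large $C_1$, this gives $\|\mathbb Dx\|^2/N_1\ge\|x\|^2/(64K)$. Substitution into (\ref{basic}) proves (\ref{contract}). $\square$

\begin{lemma}
Let $v$ be a fixed unit vector and $t=|v^T\gamma|$. With probability at least $1-Ce^{-cn}-2e^{-cNt^2}$,
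$$|\mu_{\omega^v}|\ge c\min(1,\sqrt m\,t).$$
\end{lemma}

\textit{Proof.} When $\mathbb Zv\ne0$,
$$
\mu_{\omega^v}=\frac{(v^T\gamma)\,\mathbf b^T\mathbf b'/n_1+\mathbf b'^TMv/n_1}{\|\mathbb Zv\|/\sqrt{n_1}} .
$$
By (\ref{bb}), the first term of the numerator is at least $\kappa t/4$ in absolute value. The second has conditional sub-Gaussian norm at most $C/\sqrt N$, so it exceeds $\kappa t/8$ in absolute value with probability at most $2e^{-cNt^2}$. Outside these events the numerator is nonzero, and so $\mathbb Zv\neq0$. By (\ref{net}), the denominator is at most $\tau t+C/\sqrt k$. $\square$

\medskip
\textit{Proof of Theorem 1.} By a union bound, Lemma 1 holds for all the fits in Steps 1 and 3 with probability at least $1-C/p$. Each fit then lies within $65K\lambda\sqrt s$ of the line through $\beta_0$. For any weights $\omega$ used in a step, the longest fit of that step has length at least $|\mu_\omega|\|\theta\|-65K\lambda\sqrt s$. Its direction $v$ therefore satisfies
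\begin{equation}
d(v,\beta_0)\le C(s\log p/N)^{1/2}/|\mu_\omega|. \label{long}
\end{equation}
We claim that, with probability at least $1-C(n^{-1}+p^{-1})$,
\begin{equation}
\max(|v_1^T\gamma|,|v_2^T\gamma|)\ge c/\sqrt m. \label{claim}
\end{equation}
Given (\ref{claim}), apply Lemma 2 on $I_2$, conditionally on $I_1$. Here $Nt^2\ge cn$, so one of the weights in Step 3 has $|\mu_\omega|\ge c$, and (\ref{long}) proves the theorem.

To prove the claim, note that (\ref{size}) implies $mN\ge C_1s^2\log p$ or $mN\ge C_1p$.

Suppose first that $mN\ge C_1s^2\log p$. By (\ref{gam}), some $j$ has $|\gamma_j|\ge(Ks)^{-1/2}$, and then $N\gamma_j^2\ge C_1K^{-1}\log p$. Lemma 2 gives $|\mu_{\omega^{e_j}}|\ge c\min\{1,(m/s)^{1/2}\}$. By (\ref{long}), $d(v_1,\beta_0)\le CC_1^{-1/2}$, and (\ref{gam}) gives (\ref{claim}).

Suppose now that $mN\ge C_1p$, so that $\eta=\{p/(n_1k^2)\}^{1/2}$ is as small as we wish. We use an elementary fact. If $x_0,y_0$ are unit vectors, $a>0$, and $x$ is a leading left singular vector of $ax_0y_0^T+R$, then $|x^Tx_0|\ge1-2\|R\|/a$. Indeed, the leading singular value lies between $a-\|R\|$ and $a|x^Tx_0|+\|R\|$.

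If $n_1\ge p$, write
$$
\mathbb Z^T\mathbb Z'=(\mathbf b^T\mathbf b')\gamma\gamma^T+\gamma\mathbf b^TM'+M^T\mathbf b'\gamma^T+M^TM'.
$$
By (\ref{net}), $\|M\|\le C(n_1/k)^{1/2}$ and $\|M^TM'\|\le C\|M\|(p/k)^{1/2}$. The two middle terms have norm at most $C(n_1p/k)^{1/2}$. Since $p/(n_1k)\le\eta$, the last three terms have total norm at most $Cn_1\sqrt\eta$. The first has norm at least $cn_1$ by (\ref{bb}). Hence $|v_2^T\gamma|\ge\|\gamma\|/2$.

If $n_1<p$, then $1/k\le\eta$. Write
$$
\mathbb Z\mathbb Z'^T=\|\gamma\|^2\mathbf b\mathbf b'^T+\mathbf b(M'\gamma)^T+M\gamma\mathbf b'^T+MM'^T.
$$
By (\ref{net}), $\|M\gamma\|$ and $\|M'\gamma\|$ are at most $C(n_1/k)^{1/2}$. Also $\|M\|\le C(p/k)^{1/2}$ and $\|M'M^T\|\le C\|M\|(n_1/k)^{1/2}$. Again the first term has norm at least $cn_1$ and the others at most $Cn_1\sqrt\eta$. So the vector $x$ of Step 2 has $|x^T\mathbf b|\ge\|\mathbf b\|/2$. It follows that
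$$
|\gamma^T\mathbb Z^Tx|\ge\|\gamma\|^2|x^T\mathbf b|-\|M\gamma\|\ge c\sqrt{n_1},\qquad
\|\mathbb Z^Tx\|\le C\sqrt{n_1}+C\sqrt{p/k}\le C\sqrt{n_1k}.
$$
Thus $|v_2^T\gamma|\ge c/\sqrt k$, which proves (\ref{claim}). $\square$

\medskip
\textit{Proof of Theorem 2.} By (\ref{long}), it suffices to find a product weight with $|\mu_\omega|\ge c$. Put $z=\sqrt\rho$ and $U_i^T\beta_0=zu$, where $u\sim N(0,1)$. Define
$$
F_z(u)=E_Wg(zu+\sqrt{1-z^2}\,W)=\sum_lg_lz^lh_l(u),
$$
so that $a_i=z^{-1}\sqrt{1-z^2}\,F_z'(u)$. As $g$ is not even, there is a least odd $\ell'$ with $g_{\ell'}\ne0$.

The polynomial $uh_{\ell'}(u)$ is positive outside a compact set. Let $L$ be the maximum of $|h_\ell|$ on that set. Since $|h_\ell|>2L$ for large $|u|$, we can fix an even integer $r_1\ge2$ so large that
$$
E\{uh_{\ell'}(u)h_\ell(u)^{r_1}\}>0 .
$$
Consider $J(z)=E[u\{F_z(u)-g_0\}^{r_1+1}]$. It equals $E[u\prod_{j\le r_1+1}\{g(t_j)-g_0\}]$, where $(u,t_1,\ldots,t_{r_1+1})$ is Gaussian with a covariance matrix that is polynomial in $z$ and nonsingular for $|z|<1$. Since $g$ has polynomial growth, $J$ is real analytic on $(-1,1)$.

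We show that $J$ is not identically zero. Gaussian hypercontractivity gives $\|h_l\|_{L^a}\le(a-1)^{l/2}$ for $a\ge2$. Hence, as $z\to0$, in every $L^a$ with $a<\infty$,
$$
F_z-g_0=z^\ell\{g_\ell h_\ell+o(1)\},\qquad F_z^{\rm odd}=z^{\ell'}\{g_{\ell'}h_{\ell'}+o(1)\},
$$
where $F_z^{\rm odd}$ is the odd part of $F_z$. If $\ell=\ell'$, the first expansion shows that $z^{-\ell(r_1+1)}J(z)$ has a nonzero limit. If $\ell<\ell'$, split $F_z-g_0$ into its even and odd parts and expand the power. Only odd powers of the odd part contribute to $J$, and the first power dominates. Thus
$$
z^{-\ell r_1-\ell'}J(z)\to(r_1+1)g_\ell^{r_1}g_{\ell'}E(uh_{\ell'}h_\ell^{r_1})\ne0 .
$$
The set $\mathcal E=\{\rho\in(0,1):J(\sqrt\rho)=0\}$ therefore has no limit point in $[0,1)$.

Let $\rho\notin\mathcal E$ and $m\ge m_0=2r_1$, so that $2k\ge r_1$. We may assume $p\ge r_1$, because otherwise the probability bound is vacuous for large $C$. Integration by parts gives $J(z)=(r_1+1)E\{F_z'(F_z-g_0)^{r_1}\}$. Hence there is a least $r\le r_1$ with $c_r=E\{a_iF_z(u)^r\}\ne0$. Put $\Pi_i=\prod_{j\le r}Y_{ij}$. The errors are independent of the covariates, and the indices are independent given $u$. By the minimality of $r$,
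$$
E(a_i\Pi_i)=\sum_{S\subset\{1,\ldots,r\}}c_{|S|}\,E\prod_{j\le r,\ j\notin S}\varepsilon_{ij}=c_r .
$$
The fourth moment of $\Pi_i$ is bounded by a constant that does not depend on $\tau$. By (\ref{trunc}), $|E(b_i'\Pi_i)|\ge|c_r|/2$ for large $\tau$. Chebyshev's inequality shows that, with probability at least $1-C/n$,
$$
\Big|n_1^{-1}\sum_{i\in I_2}b_i'\Pi_i\Big|\ge|c_r|/4,\qquad n_1^{-1}\sum_{i\in I_2}\Pi_i^2\le C .
$$
So the weights proportional to $\Pi_i$ have $|\mu_\omega|\ge c$. $\square$

\medskip
\textit{Proof of Theorem 3.} For large $C_1$, Theorem 1 or 2 gives $d(\tilde\beta,\beta_0)\le1/(2K)$ with the stated probability. By (\ref{gam}) and Lemma 2 on $I_3$, we have $|\mu_\omega|\ge c$. Lemma 1 and the signal condition then give $\min_{j\in\A}|\theta^o_j|>2\nu$.

Every $j\in B_{r+1}\triangle\A$ therefore satisfies $|\hat\theta_j(\omega,B_r)-\theta_j^o|\ge\nu$. Since $|B_0\triangle\A|\le s$ and $\nu=128K\lambda$, induction with (\ref{contract}) shows that
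$$|B_{r+1}\triangle\A|\le|B_r\triangle\A|/4 .$$
Hence $\hat{\mathbf A}=\A$, and one more use of (\ref{contract}) gives $\hat\theta=\theta^o$. This proves (i).

On the same event $\|\theta^o\|\ge c$, so $d(\hat\beta,\beta_0)\le C\|\zeta\|$ by (\ref{ols}). Under (\ref{rot}), the conditional mean of $\|\zeta\|^2$ is $\|Py\|^2\mathrm{tr}\{(G^TPG)^{-1}\}/(N_1-1)$. This is at most $Cp_0/N$ when the smallest eigenvalue of $G^TPG$ is at least $N_1/4$, and (ii) follows.

For (iii), extend $x$ by zeros. Then $x^T\theta=0$, so $x^T\theta^o=(H^Tx)^T\zeta$. After partialling out $w$, the statistic is the usual $t$ statistic for this contrast in the regression of $Py$ on $PG$. That regression has $p_0-1$ regressors in a space of dimension $N_1-1$. Almost surely, $\hat\varsigma>0$ if and only if $Py\ne0$. The statistic does not depend on the length of $Py$, so by (\ref{rot}) it has the same law as for a standard Gaussian response. This is the $t$ law with $N_1-p_0$ degrees of freedom. $\square$

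\medskip
\textit{Proof of Theorem 4.} Let $\beta,\beta'$ be independent draws from $\pi$, and put $t=\beta^T\beta'$. Then $st$ is a sum of a hypergeometric number of independent signs. Convex functions of a hypergeometric variable have no larger mean than under the corresponding binomial law \citep{Hoeffding}. Since $\cosh x-1\le x^2$ for $|x|\le1$,
\begin{equation}
Ee^{Q|t|}\le2\Big[1+\frac sp\{\cosh(Q/s)-1\}\Big]^s\le2e^{Q^2/p}\le2e. \label{mgf}
\end{equation}

We also use the following form of the correlation argument of \cite{Feldman}. Let $f_\beta$ be elements of a Hilbert space with $|\langle f_\beta,f_{\beta'}\rangle|\le\chi(t)$. For every unit vector $f$ and every $\eta>0$,
\begin{equation}
\pi\{|\langle f,f_\beta\rangle|\ge\eta\}\le3\eta^{-1}\big[E\,\chi(t)1\{\chi(t)>\eta^2/2\}\big]^{1/2}. \label{corr}
\end{equation}
To see this, let $S=\{\beta:\langle f,f_\beta\rangle\ge\eta\}$. Then
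$$
\eta^2\pi(S)^2\le\Big\|\int_Sf_\beta\,d\pi\Big\|^2\le\tfrac12\eta^2\pi(S)^2+E\,\chi(t)1\{\chi(t)>\eta^2/2\},
$$
and the same bound applies to $-f$.

In (i) and (iii), each query $\phi$ is answered by $E_0\phi$ whenever that answer is admissible. Call $\beta$ \emph{exposed} by $\phi$ if it is not admissible under $\beta$. Fix the internal randomness of the procedure. The answers $E_0\phi$ determine a fixed list of queries and a fixed output, and this output is returned unless $\beta_0$ is exposed by a query on the list. A fixed set equals $\A$ with probability at most $1/p$. A fixed unit vector $b$ has $E(b^T\beta_0)^2=1/p$. So a fixed output succeeds with probability at most $5/p$. It remains to bound the probability of exposure by one query.

(i) Write the $m\times p$ covariate matrix of a cluster as $R^{1/2}G$, where $R$ is the exchangeable correlation matrix and $G$ is standard Gaussian. The response vector $Y$ depends on $G$ only through $z=G\beta\sim N(0,I_m)$. The likelihood ratio with respect to $P_0$ is
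$$
L_\beta=\frac{p(Y|z)}{p(Y)}=\sum_{\alpha\in\mathbb N^m}c_\alpha(Y)h_\alpha(G\beta),\qquad c_\alpha(Y)=E\{h_\alpha(z)|Y\},
$$
where the $h_\alpha$ are the orthonormal product Hermite polynomials. We have $c_0=1$ and $Ec_\alpha^2\le1$. Since $g$ is even, $p(Y|z)=p(Y|-z)$, so $c_\alpha=0$ when $|\alpha|$ is odd. Also
$$E\,h_\alpha(G\beta)h_{\alpha'}(G\beta')=t^{|\alpha|}1\{\alpha=\alpha'\},$$
and at most $m^j$ indices $\alpha$ have $|\alpha|=j$.

Let $\Omega=\{\|Y\|_\infty\le C\sqrt N\}$, with $C$ so large that $P(\Omega^c)\le1/(4n)$. Put $f_\beta=(L_\beta-1)1_\Omega$, and let $\chi(t)=E_0f_\beta f_{\beta'}\ge0$. The expansion gives
$$
\chi(t)\le2m^2t^2\quad\text{if }m|t|\le\tfrac12,\qquad
\chi(t)\le(1-|t|)^{-m}\le e^{2m|t|}\quad\text{if }|t|\le\tfrac12 .
$$
Moreover $N\le p$, because $T\ge1$. Hence for all $t$,
$$
\chi(t)\le E_0L_\beta^21_\Omega\le\mathrm{vol}(\Omega)\sup_{y,z}p(y|z)\le e^{Cm\log p}.
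$$
Since $Q\ge mT$ and $T$ exceeds a large multiple of $\log p$, the last two bounds imply $\chi(t)\le e^{Q|t|/2}$ for all $t$.

Suppose that $\beta$ is exposed by $\phi$, and put $\delta=|E_\beta\phi-E_0\phi|$. Then $\delta>1/n$, and
$$
\mathrm{Var}_0(\phi)\le E_0\phi(1-E_0\phi)\le E_\beta\phi(1-E_\beta\phi)+\delta<2n\delta^2 .
$$
The event $\Omega^c$ contributes at most $1/(2n)<\delta/2$ to $|E_0(\phi-E_0\phi)(L_\beta-1)|$. Thus the standardized version $f$ of $\phi$ under $P_0$ satisfies $|\langle f,f_\beta\rangle|\ge\eta=(8n)^{-1/2}$. By the first bound on $\chi$, the inequality $\chi(t)>\eta^2/2$ forces $Q|t|>T/6$. Now (\ref{mgf}) and (\ref{corr}) bound the probability of exposure by $C\sqrt n\,e^{-T/24}\le e^{-cT}$.

(ii) Project the likelihood ratio of the whole sample, averaged over $\pi$, onto the polynomials under consideration. Call the result $L$. By the expansion above, $E_0L^2$ is at most the expectation of the terms of degree at most $T/2$ in the power series $\prod_i(1-m_i^2t^2)^{-1}$. The coefficient of $t^{2j}$ is at most $(\sum_im_i^2)^j$, and $Et^{2j}\le2e(2j)!/Q^{2j}$ by (\ref{mgf}). Therefore
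$$
E_0(L-1)^2\le2e\sum_{1\le j\le T/4}\frac{(2j)!}{T^{2j}}\le\frac{4e}{T^2}\sum_{j\ge0}4^{-j}\le\frac{16}{T^2}.
$$
The Cauchy--Schwarz inequality gives (ii).

(iii) Let $\mathbf q=(q_1,\ldots,q_m)$ and $f_\beta=(g(X_{ij}^T\beta)-g_0)_{j\le m}$, regarded as square integrable $\mathbb R^m$-valued functions of the covariates. Then
$$
E_\beta\phi-E_0\phi=\langle\mathbf q,f_\beta\rangle,\qquad \mathrm{Var}_\beta(\phi)\ge E\,\mathbf q^T\Sigma\mathbf q\ge\langle\mathbf q,\mathbf q\rangle/K .
$$
So (\ref{corr}) applies to the exposed vectors with $\eta=(Kn)^{-1/2}$. Here
$$
|\langle f_\beta,f_{\beta'}\rangle|=m\Big|\sum_{l\ge\ell}g_l^2t^l\Big|\le\chi(t):=Cm|t|^\ell ,
$$
and $\chi(t)>\eta^2/2$ forces $Q|t|>cT'$. The probability of exposure is therefore at most $C\sqrt N e^{-cT'}$. Since $N\le p^{\ell/2}$, the factor $C\sqrt N$ is absorbed by reducing $c$.

(iv) Given the covariates, compare the law of the responses with that of the errors alone. The expected Kullback--Leibler divergence is at most $NK\,Eg(W)^2/2$, and this bounds the mutual information between $\beta_0$ and the data. There are at least $(p/s)^s$ equally likely supports, so Fano's inequality gives the first statement. For the second, use the $p-1$ vectors $(1-\delta^2)^{1/2}e_1+\delta e_j$, $j\ge2$. Their supports differ, and for Lipschitz $g$ each has divergence at most $CN\delta^2$ from the model with index $e_1$. Fano's inequality applies again. $\square$

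\end{document}
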